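# How Many Connected Clusters of Given Split Can Be Found? A Tight $N/\log N$ Approximation Bound Under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $N$ entities be given, with their dissimilarities, a connected contiguity graph $H$ and a threshold $s$. Let $m$ be the largest number of clusters in a partition whose clusters are connected in $H$ and whose split is at least $s$. We determine how well $m$ can be approximated. We first show that, under the Exponential Time Hypothesis (ETH), no polynomial algorithm distinguishes $m=1$ from $m>f(N)$ when $1\le f(N)=o(N/\log N)$. This holds even for univariate data on a grid with four rows. We then give a randomized polynomial algorithm with ratio $O(N/\log N)$ on every contiguity graph. Under randomized ETH this ratio is thus optimal up to a constant factor. The algorithm uses a random spanning tree in which unknown clusters are pendant with a probability that is typically only singly exponentially small in their average size. For planar graphs the transition is abrupt: as soon as $m=\Omega(N/\log N)$, a deterministic polynomial algorithm finds $\Omega(N/\log^2N)$ clusters.

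**Keywords:** Constrained clustering; Contiguity; Split; Approximability; Random spanning tree.

## 1 Introduction

The split of a partition is the least dissimilarity between two entities which it separates. Single linkage maximizes this criterion. When the entities are areas of a map or pixels of an image, one often also requires each cluster to be connected in a contiguity graph $H$. Hansen, Jaumard, Meyer, Simeone and Doring (2003) prove that the problem then becomes strongly NP-hard. They approach it by fixing a threshold $s$ and seeking the largest number $m$ of connected clusters compatible with a split of at least $s$. They obtain $m$ in quadratic time if $H$ is a tree. For general graphs they propose an exact algorithm, shown not to be polynomial, and four heuristics, which they compare by the number of clusters found. No guarantee is given for these heuristics. We ask what guarantee any polynomial heuristic could have.

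The number $N-m$ is the optimum of a Steiner forest problem with unit lengths. Karpinski, Lewandowski, Meesum and Mnich (2020) use this relation between edges and components on dense instances. Bateni, Hajiaghayi and Marx (2011) give an approximation scheme for planar Steiner forests and prove NP-hardness at treewidth three. Pilipczuk, Pilipczuk, Sankowski and van Leeuwen (2018) deduce from the latter reduction that, under ETH, the planar problem has no subexponential exact algorithm. An approximation scheme, however, gives $m$ only within an additive error $\varepsilon N$. For a single set of terminals, Demange, Monnot and Paschos (2003) prove a polynomial lower bound for the closely related differential ratio. Among other connected clustering criteria, Eube, Luo, Reineccius, Röglin and Schmidt (2025) obtain an $N^{1-\varepsilon}$ lower bound for the median cost. We know of no earlier ratio $o(N)$ for $m$, nor of an earlier lower bound as large as $N/\log N$.

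We show that the best ratio attainable in randomized polynomial time is $\Theta(N/\log N)$, assuming randomized ETH. The example giving the lower bound is short. Most of the work goes into showing that no example, however dense its graph, can be worse. The obstacle is that a cluster with $k$ entities can be chosen in up to $N^k$ ways, while we can afford only time $2^{O(k)}N^{O(1)}$. We avoid guessing the cluster. Instead we draw a spanning tree which keeps its complement connected, after which clusters are found by simple deletion rules.

The lower bounds are proved in the next section. Section 3 shows that every connected partition has many pendant clusters or many clusters arranged in chains. Chains are treated in Section 4. The random spanning tree is studied in Section 5 and leads to the algorithm for general graphs in Section 6. Section 7 gives a stronger guarantee for sparse graphs, and Section 8 concludes.

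## 2 Problem statement and lower bounds

Let $H=(V,E(H))$ be a connected graph whose $N\ge2$ vertices are the entities. A nonempty set $X\subseteq V$ is *connected* if the induced subgraph $H(X)$ is. The *cocycle* $\omega(X)$ is the set of edges with exactly one endpoint in $X$. We write $X^+$ for $X$ together with its neighbours.

Join two entities when their dissimilarity is less than $s$, and call the components of the resulting graph *groups*. These are the single-linkage clusters at level $s$. A set is *closed* if it is a union of groups. A partition has split at least $s$ exactly when its clusters are closed. We call it *feasible* if its clusters are closed and connected. In particular $\{V\}$ is feasible.

Let $m$ be the largest number of clusters in a feasible partition. By merging adjacent clusters, one obtains a feasible partition with any number $M\le m$ of clusters. An algorithm has *ratio* $\rho$ if it returns a feasible partition with at least $m/\rho$ clusters, with probability at least $1/2$ if it is randomized.

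Any partition of $V$ into groups arises from univariate data: give each group its own integer value, take absolute differences as dissimilarities and set $s=1$. We therefore describe instances by their groups.

By Impagliazzo, Paturi and Zane (2001), ETH is equivalent to the existence of $\delta>0$ such that 3-SAT with $c$ clauses cannot be decided in time $O(2^{\delta c})$. Randomized ETH asserts the same for bounded-error randomized algorithms.

**Theorem 1** *Let $1\le f(N)=o(N/\log N)$. Under ETH, no deterministic polynomial algorithm distinguishes $m=1$ from $m>f(N)$, even when $H$ is a rectangular grid with four rows. In particular none has ratio $f(N)$. Under randomized ETH the same holds for randomized algorithms.*

Proof: As in Bateni, Hajiaghayi and Marx (2011), truth values are represented by attachment to one of two poles. Write $[y;x,z]$ for the constraint "$y$ is true or $x\ne z$". The constraint $[\text{false};x,\bar x]$ makes a new variable $\bar x$ the negation of $x$. A clause $\ell_1\vee\ell_2\vee\ell_3$ holds if and only if three new variables can be set so as to satisfy
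$$[\ell_1;p,q],\qquad[\ell_2;q,r],\qquad[\ell_3;r,p].$$
A formula with $c$ clauses thus becomes a system of at most $6c$ constraints. List each constraint twice.

Represent $[y;x,z]$ by a *block* of three columns between two *wall* columns:
$$\begin{array}{c|ccc|c}
\mathsf T&\mathsf T&\mathsf T&\mathsf T&\mathsf T\\
\mathsf T&x&y&z&\mathsf T\\
\mathsf F&x&\mathsf T&z&\mathsf F\\
\mathsf F&\mathsf F&\mathsf F&\mathsf F&\mathsf F
\end{array}$$
Cells with the same symbol form a group, and the constant false is written $\mathsf F$. Placing the blocks side by side, with shared walls, gives a *strip* of at most $49c$ columns.

Let $N\ge196c$ be a multiple of 4. Place $t=\lfloor N/(196c)\rfloor$ copies of the strip side by side in the $4\times N/4$ grid, and fill the remaining columns with $\mathsf T$. The group $\mathsf T$ is common to all copies. Copy $j$ has its own group $\mathsf F_j$ and its own variable groups.

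Suppose the system is satisfiable. Put $\mathsf T$ and all true variables in one cluster. For each $j$, put $\mathsf F_j$ and the false variables of copy $j$ in another. In a block, the two cells $x$ are adjacent and together touch both the top and the bottom row; so do the two cells $z$. If $y$ is true, the inner cell $\mathsf T$ reaches the top row through $y$. If $y$ is false, then $x\ne z$, so the cell $y$ touches a false one of them and the inner cell $\mathsf T$ a true one. All clusters are connected, and $m\ge t+1>N/(196c)$.

Conversely, take a feasible partition with at least two clusters. A variable of copy $j$ occurs in two blocks, so its cluster crosses a wall and contains $\mathsf T$ or $\mathsf F_j$. Hence some $\mathsf F_j$ is not in the cluster of $\mathsf T$. Declare a variable of this copy true if it lies in the cluster of $\mathsf T$. In each block the inner cell $\mathsf T$ needs a neighbour in its cluster, so one of $x,y,z$ is true. If $y$ is false, its cell also needs a neighbour in its cluster, so $x$ or $z$ is false. Every constraint is therefore satisfied.

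Now suppose the instance can be built and the two cases distinguished in time $O(N^a)$. Given $\delta>0$, take $N=4\cdot2^{\lceil\delta c/a\rceil}$. Then $\log N=\Theta(c)$, so $1\le f(N)\le N/(196c)$ for large $c$. This decides 3-SAT in time $O(2^{\delta c})$. ∎

**Remark 1.** Accepting a smaller split does not help: if the formula is unsatisfiable, every connected partition with two or more clusters has split 0. Taking $N=196c$ also shows that, under ETH, $m\ge2$ cannot be decided in time $2^{o(N)}$.

**Remark 2.** Large groups are not essential. For each group $\{v_1,\dots,v_g\}$ and each $i<g$, attach one new leaf to $v_i$ and another to $v_{i+1}$, and make these two leaves a group. Let the original vertices become singleton groups. This preserves $m$ and at most triples $N$. So Theorem 1 also holds for planar graphs of degree at most 6 with groups of at most two entities.

When the average cluster size $N/m$ is bounded, a loss nearly proportional to it remains unavoidable.

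**Proposition 1** *Let $0<\varepsilon<1$. Unless $NP\subseteq BPP$, no algorithm has ratio $O((N/m)^{1-\varepsilon})$ and runs in polynomial time for each fixed bound on $N/m$, even if $H$ has at most $2N$ edges.*

Proof: Chan (2016) proves the following. There is $\gamma>0$ such that, for every large fixed $d$, maximum independent set in graphs of degree at most $d$ has no polynomial approximation within $\gamma d/\log^4d$, unless $NP\subseteq BPP$.

Take such a graph, with $n$ vertices and independence number $\alpha=n/t$, where $t\le d+1$. Subdivide each edge once and add a vertex adjacent to all original vertices. Let the new vertices form one group, and let the others be singleton groups. In a feasible partition the cluster of the large group contains a vertex cover, and all other clusters are singletons. Every vertex cover arises in this way. Hence $m=\alpha+1$, and for $d\ge4$ we have $N/m\le dt\le d(d+1)$.

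The supposed algorithm thus approximates $\alpha$ within $O((dt)^{1-\varepsilon})$. Any maximal independent set does so within $(d+1)/t$. Comparing $t$ with $d^{\varepsilon/2}$ shows that the better of the two ratios is $O(d^{1-\varepsilon/2})$, a contradiction for large $d$. ∎

## 3 Some basic properties

From now on the algorithms receive an integer $M$ with $2\le M\le N$, and we put $k=N/M$. They always return a feasible partition. Their guarantees apply when $M\le m$, and are proved by comparison with a fixed, unknown feasible partition $P_M$ with $M$ clusters.

The first property is standard (see, e.g., Fomin and Villanger 2012).

**Proposition 2** *The connected sets $X$ with $|X^+|\le K$ can be listed in time $2^KN^{O(1)}$.*

Proof: Start from a vertex, and repeatedly accept or reject the first undecided neighbour of the current set. The decisions leading to $X$ concern distinct vertices of $X^+$, so there are at most $K$ of them. ∎

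**Definition 1** *A* link *is a triple $(A,C,B)$ of disjoint connected sets such that:*

*(i) $|(A\cup C\cup B)^+|\le300k$;*

*(ii) $C$ is adjacent to both $A$ and $B$, and $C^+\subseteq A\cup C\cup B$;*

*(iii) $C$ and all components of $H-C$ are closed.*

We call $C$ the *centre* of the link. Two links are *disjoint* if they share no vertex. By Proposition 2, all links can be listed in time $2^{O(k)}N^{O(1)}$.

**Proposition 3** *At least one of the following holds:*

*(a) there are at least $M/60$ clusters of $P_M$ such that the complement of their union is connected and adjacent to each of them;*

*(b) there are at least $M/10$ disjoint links whose centres are clusters of $P_M$.*

Proof: If $M=2$, either cluster gives (a). Otherwise let $Q$ be the adjacency graph of the clusters. Take a spanning tree of $Q$ with the maximum number $\lambda$ of leaves. If $\lambda\ge M/60$, the leaves give (a). Assume $\lambda<M/60$.

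Bankevich and Karpov (2011) prove that a connected simple graph on at least two vertices, $n'$ of which have degree other than 2, has a spanning tree with at least $(n'-2)/4+2$ leaves. Call a cluster *irregular* if its degree in $Q$ is not 2, or it is a leaf of the tree, or it has more than $60k$ entities. The number $z$ of irregular clusters is at most $4\lambda+\lambda+M/60\le M/10$.

The other clusters have degree 2 both in $Q$ and in the tree. They form at most $z$ paths, which contain at least $(M-5z)/5\ge M/10$ disjoint runs of five consecutive clusters. The middle three clusters of each run form a link. Condition (iii) holds because the components left by deleting a cluster of $P_M$ are unions of clusters of $P_M$. ∎

We call the clusters in case (a) *pendant*.

## 4 Partitions with many links

Given a family of disjoint links, form a multigraph $H'$ as follows. For each link, shrink $A\cup C$ to one vertex and $B$ to another, and replace the edges between $C$ and $B$ by a single edge, the *edge of the link*. Edges between $A$ and $B$ are kept separately. Deleting the edges of some links from $H'$ gives the same components as deleting their centres from $H$, except that each centre is added to the component of its set $A$.

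A link is *separating* if deleting its centre disconnects $H$, that is, if its edge is a bridge. Two disjoint non-separating links are *in series* if deleting both centres disconnects $H$, that is, if their two edges form a cocycle. They are *compatible* if moreover the resulting components are closed. The symmetric difference of two cocycles is a cocycle, so being in series is transitive among pairwise disjoint links.

**Algorithm LINKS**

**Step 1. Separating links**
Choose a maximal family of disjoint separating links.

**Step 2. Batches**
Call a link *eligible* if it is non-separating, disjoint from all chosen links, and in series with no anchor. Initially there are no anchors.
**While** an eligible link exists **do**

- for each eligible link $a$, form a family from $a$ and a maximal set of disjoint links which are compatible with $a$ and disjoint from all chosen links;
- choose the links of a largest such family, call it a *batch*, and call its link $a$ its *anchor*.

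**Step 3. Selection**
Form $H'$ from all chosen links. Weight the edge of each anchor by the size of its batch, and all other edges by 0. Compute a minimum spanning tree. Keep the links of Step 1 and the batches whose anchor edge is outside this tree.

**Step 4. Output**
Return the centres of the kept links and the components left in $H$ by deleting them.

**Proposition 4** LINKS *returns a feasible partition in time $2^{O(k)}N^{O(1)}$. In case (b) of Proposition 3, this partition has at least $\max\{2,\,M/(18000k)\}$ clusters.*

Proof: The time bound follows from Proposition 2.

*Feasibility.* Let $e$ be the edge of a kept link which is not an anchor. There is a closed set $Y_e$ whose cocycle in $H'$ is either $\{e\}$, or $e$ together with the edge of its anchor. Let $X$ be a component of $H'$ after the edges of all kept links are deleted. Take the symmetric difference of $X$ and of all $Y_e$ with $e\in\omega(X)$ not an anchor edge. Its cocycle contains only edges of kept anchors, so it misses a spanning tree. This symmetric difference is thus $\emptyset$ or $V$. Hence $X$ is closed, and it remains so when its centres are removed.

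*Number of chosen links.* Let $n$ links be chosen, and put $K=300k$. At most $Kn$ of the links given by (b) meet a chosen link. Call the others *untouched*. They are non-separating by Step 1, so at termination each is in series with some anchor.

Let $\mathcal B_i$ be the set of untouched links for which the $i$-th anchor is the first such anchor. Any two of them are in series. They are compatible, since their centres are clusters of $P_M$. If $b\in\mathcal B_i$, then $b$ was eligible at iteration $i$, and by maximality its family met every member of $\mathcal B_i$. So batch $i$ has at least $|\mathcal B_i|/K$ links. Altogether $M/10\le2Kn$.

*Number of kept links.* We use an argument of Jaeger (1979). No nonempty cocycle consists of at most two anchor edges. Contracting all other edges of $H'$ therefore leaves a single vertex or a 3-edge-connected multigraph. Double its edges. A 6-edge-connected multigraph has three edge-disjoint spanning trees (Nash-Williams 1961), and each original edge is used by at most two of them. One of these trees thus has at most two thirds of the total weight, and it extends to $H'$ at no cost. So at least $n/3\ge M/(60K)>0$ links are kept. The output has more clusters than there are kept links. ∎

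## 5 A random spanning tree

Let $\tau(\Gamma)$ be the number of spanning trees of a multigraph $\Gamma$, in which loops are allowed. Let $Z(\Gamma)$ be the orthogonal projection of $\mathbb R^{E(\Gamma)}$ onto the space of circulations, for a fixed orientation. We write $J[F]$ for the principal submatrix of $J$ indexed by $F$, and $\preceq$ for the positive semidefinite order.

We use the matrix-tree theorem and the following facts on connected multigraphs with unit resistances (see Lyons and Peres 2016, Chapters 2 and 4).

- If distinct vertices $u,v$ are at effective resistance $R$, identifying them multiplies $\tau$ by $R$, and adding an edge $uv$ multiplies $\tau$ by $1+R$. Moreover $R\ge1/\deg(v)$.
- A uniform spanning tree avoids a set $F$ of edges with probability $\det Z(\Gamma)[F]$ (Burton and Pemantle 1993). Such a tree can be drawn in polynomial expected time.

**Algorithm RTREE**

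**Step 1. Sparse subgraph**
Let $H_0$ be a spanning tree of $H$. While the endpoints of some edge of $H$ are at effective resistance greater than 1 in $H_0$, add this edge to $H_0$.

**Step 2. Random shrinking**
Put each vertex in a set $S$ independently with probability $1/2$. Obtain $\Gamma$ from $H_0$ by identifying the vertices of each component of $H-S$.

**Step 3. Output**
Return the union $T$ of a maximal spanning forest of $H-S$ and a uniform spanning tree of $\Gamma$.

Clearly $T$ is a spanning tree of $H$. Each addition in Step 1 more than doubles $\tau(H_0)$. Since $\binom{5n}{n}\le(5e)^n<2^{4n}$ for $n=N-1$, there are fewer than $4n$ additions. Thus $H_0$ has at most $5N$ edges, and $\tau(H_0)\le2^{5N}$.

**Theorem 2** *Let $T^*$ be any spanning tree of $H$. Let $C_1,\dots,C_t$ be disjoint proper subsets of $V$ such that each $T^*-C_i$ is connected. Then the tree $T$ of* RTREE *satisfies*
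$$\prod_{i=1}^t\Pr\,[\,T-C_i\text{ is connected}\,]\ \ge\ 2^{-65N}.$$

The proof bounds each probability by a determinant, designed so that single vertices have little total influence on it.

Let $E^*$ be the edge set of $T^*$, and $E^*_v$ the set of its edges at $v$. For $e\in E^*$, let $\varphi_e\in\mathbb R^{E(H_0)}$ be the unit electrical flow in $H_0$ between the endpoints of $e$. Let $\Phi$ be the matrix with these columns, and put $W=\Phi^{\top}\Phi$.

The columns of $\Phi$ form a basis of the orthogonal complement of the circulations of $H_0$. By Step 1, $W_{ee}\le1$. Moreover $W=B^\top L^{-1}B$, where $L$ is the reduced Laplacian of $H_0$ and $B$ is the reduced incidence matrix of $T^*$. As $\det B=\pm1$, we have $\det W=1/\tau(H_0)$.

Let $\Pi_v$ be the coordinate projection of $\mathbb R^{E^*}$ onto $E^*_v$. For $X\subseteq E^*$, let $\Phi_X$ consist of the columns indexed by $X$. Define
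$$\Lambda=W+I+\sum_{v\in V}\Pi_vW\Pi_v,\qquad J(X)=Z(H_0)+\Phi_X\,\Lambda[X]^{-1}\,\Phi_X^\top ,$$
with $J(\emptyset)=Z(H_0)$.

**Lemma 1** *For every $X\subseteq E^*$:*

*a) if $\Gamma'$ arises from $H_0$ by identifying vertices, and the two endpoints of each edge of $X$ are identified, then $0\preceq J(X)\preceq Z(\Gamma')$;*

*b) the matrices $D_v=J(X)-J(X\setminus E^*_v)$ satisfy $D_v\succeq0$ and $\sum_vD_v\preceq4J(X)$;*

*c) $\det J(E^*)\ge2^{-7N}$.*

Proof: a) Since $\Lambda[X]\succeq W[X]$, the second term of $J(X)$ is at most the orthogonal projection onto the span of $\Phi_X$. This span and the circulations of $H_0$ are orthogonal subspaces of the circulations of $\Gamma'$.

b) For $u\ne v$, the product $\Pi_u\Pi_v$ is the projection onto the edge $uv$ if $uv\in E^*$, and is zero otherwise. As $W_{ee}\le1$, it follows that
$$\Pi_v\Lambda\Pi_v\preceq2\Pi_vW\Pi_v+2\Pi_v.$$
Since $\sum_v\Pi_v=2I$, we get
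$$\sum_v\Pi_v\Lambda\Pi_v\preceq4\Lambda.\tag{1}$$
For any vector $a$,
$$a^\top J(X)a=a^\top Z(H_0)a+\max_h\,\bigl(2a^\top\Phi h-h^\top\Lambda h\bigr),$$
where $h$ ranges over the vectors supported in $X$. This shows that $D_v\succeq0$.

Let $h$ be the maximizer, so that the maximum equals $h^\top\Lambda h$. The vector $h-\Pi_vh$ is supported in $X\setminus E^*_v$, and its value is below the maximum by exactly $h^\top\Pi_v\Lambda\Pi_vh$. By (1),
$$\sum_va^\top D_va\le\sum_vh^\top\Pi_v\Lambda\Pi_vh\le4h^\top\Lambda h\le4a^\top J(X)a.$$

c) $J(E^*)$ is the identity on the circulations of $H_0$. On their orthogonal complement it has the eigenvalues of $\Lambda^{-1}W$. Its determinant is thus $\det W/\det\Lambda$. The diagonal entries of $\Lambda$ are at most 4, so $\det\Lambda\le4^N$ by Hadamard's inequality. Finally $\det W\ge2^{-5N}$. ∎

Proof of Theorem 2: Fix one of the sets, say $C$. Let $F$ be the set of edges of $H_0$ with an endpoint in $C$, and let $\sigma=\sum_{v\in C}\deg_{H_0}(v)\ge|F|$. For $U\subseteq V\setminus C$, let $X(U)$ be the set of edges of $T^*$ with both endpoints in $U\cup C$, and put
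$$p(U)=\det J(X(U))[F].$$

*From determinants to probabilities.* Suppose that $S\supseteq C$, and let $U=V\setminus S$. If the tree drawn in $\Gamma$ contains a spanning tree of $\Gamma-C$, then $T-C$ is connected. Each spanning tree of $\Gamma-C$ extends to one of $\Gamma$, and distinct trees have distinct extensions. So this event has probability at least $\tau(\Gamma-C)/\tau(\Gamma)$.

Each component of $T^*(C)$ is joined to $T^*-C$ by exactly one edge. Obtain $\Gamma'$ from $\Gamma$ by identifying all vertices of each such component with the outer endpoint of its edge. Treating the vertices of $C$ one at a time gives
$$\tau(\Gamma')\ge\tau(\Gamma)\prod_{v\in C}\frac1{\deg_{H_0}(v)}\ge2^{-\sigma}\tau(\Gamma).$$
The endpoints of each edge of $X(U)$ are identified in $\Gamma'$, and deleting the edges $F$ from $\Gamma'$ leaves $\Gamma-C$. By Lemma 1a),
$$p(U)\le\det Z(\Gamma')[F]=\tau(\Gamma-C)/\tau(\Gamma').$$
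Therefore
$$\Pr\,[\,T-C\text{ is connected}\mid S\,]\ge2^{-\sigma}p(U).\tag{2}$$

*The effect of sampling.* We claim that
$$\sum_{v\in U}\bigl(p(U)-p(U\setminus\{v\})\bigr)\le4|F|\,p(U).\tag{3}$$
If $p(U)=0$, all terms vanish by Lemma 1b). Otherwise apply that lemma to $X=X(U)$, noting that $X(U\setminus\{v\})=X\setminus E^*_v$. Put
$$J_F=J(X)[F],\qquad\Delta_v=J_F^{-1/2}D_v[F]\,J_F^{-1/2}.$$
Then $0\preceq\Delta_v\preceq I$ and $\sum_v\Delta_v\preceq4I$. Moreover
$$p(U\setminus\{v\})=p(U)\det(I-\Delta_v)\ge p(U)(1-\operatorname{tr}\Delta_v).$$
Summing over $v$ proves (3).

Let $g(q)$ be the expectation of $p(U)$ when $U$ contains each vertex of $V\setminus C$ independently with probability $q$. Differentiating, as in the formula of Russo (1981), shows that $qg'(q)$ is the expectation of the left side of (3). Hence $q^{-4|F|}g(q)$ is non-increasing, and $g(1/2)\ge2^{-4|F|}g(1)$. The event $S\supseteq C$ has probability $2^{-|C|}$. With $J^*=J(E^*)$, inequality (2) now yields
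$$\Pr\,[\,T-C\text{ is connected}\,]\ge2^{-|C|-5\sigma}\det J^*[F].\tag{4}$$

*Multiplying over the sets.* We finish with the usual proof of Shearer's inequality, applied to determinants. Order the edges of $H_0$. Let $d_e$ be the minimum of $x^\top J^*x$ over the vectors with $x_e=1$ supported on $e$ and its predecessors. These numbers are the pivots of Gaussian elimination, so $\prod_ed_e=\det J^*$. Also $0<d_e\le1$, since $0\prec J^*\preceq I$ by Lemma 1.

Restricting the support to $F$ can only increase each minimum. Hence $\det J^*[F]\ge\prod_{e\in F}d_e$. Let $F_i$ be the set $F$ associated with $C_i$. An edge lies in at most two of the $F_i$, so
$$\prod_i\det J^*[F_i]\ge(\det J^*)^2\ge2^{-14N}.$$
The sizes $|C_i|$ sum to at most $N$, and the corresponding values of $\sigma$ to at most $10N$. Multiplying the inequalities (4) gives the bound $2^{-N-50N-14N}$. ∎

## 6 An approximation algorithm for general graphs

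### 6.1 Informal description

Fix a spanning tree $T$ of $H$ and a root. Call a set $R$ *admissible* if:

- it does not contain the root;
- it contains the children of each of its vertices;
- every group meeting $R$ lies within a single component of $H(R)$.

The components of $H(R)$ and the set $V\setminus R$ then form a feasible partition.

A union of admissible sets is admissible, so every set has a largest admissible subset. To compute it, delete the root. Then repeatedly delete any vertex which has a child outside the current set, or whose group is not within one component of the current set. No vertex of an admissible subset is ever deleted.

If $C$ is a cluster of $P_M$ and $T-C$ is connected and contains the root, then $C$ is admissible. Theorem 2 supplies many such clusters. We keep them apart by a random colouring, in the spirit of colour-coding (Alon, Yuster and Zwick 1995) and random separation (Cai, Chan and Chan 2006).

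### 6.2 Formal description

**Algorithm PENDANT**

**Step 1. Tree**
Draw $T$ with RTREE.

**Step 2. Colouring**
**For** each root and each $r=1,\dots,N$ **do**

- colour the vertices independently and uniformly with $r$ colours;
- compute the largest admissible subset $R_j$ of each colour class $j$;
- form the feasible partition consisting of $V\setminus\bigcup_jR_j$ and the components of all the $H(R_j)$.

**Step 3. Output**
Return a partition with the most clusters among those formed.

**Theorem 3** *There are a constant $c_0>0$ and a randomized algorithm with the following property. Given $M$ with $2\le M\le m$, and with $k=N/M$, it runs in time $2^{O(k)}N^{O(1)}$ and returns, with probability at least $1/2$, a feasible partition with at least*
$$\max\{2,\ c_0N^{1/(240k)}\}$$
*clusters.*

Proof: Run LINKS once and PENDANT $2^{O(k)}$ times, and keep the best partition.

In case (b) of Proposition 3, Proposition 4 gives at least $\max\{2,N/(18000k^2)\}$ clusters. This suffices, since $N/k^2\ge\sqrt N$ if $k\le N^{1/4}$, and $N^{1/(240k)}\le2$ otherwise.

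In case (a), put $\kappa=60k$. There are $t\ge N/\kappa$ pendant clusters. Build $T^*$ from a spanning tree of the complement of their union, a spanning tree of each of them, and one edge joining each to that complement. Theorem 2 applies to these clusters. Call one of them, $C$, *good* if
$$|C|\le4\kappa\quad\text{and}\quad\Pr\,[\,T-C\text{ is connected}\,]\ge2^{-260\kappa}.$$
Each of the two conditions fails for at most $t/4$ clusters. So at least $N/(2\kappa)$ are good.

Let $Y$ count the good clusters for which $T-C$ is connected, and put $y=2^{-260\kappa}N/(4\kappa)$. The expectation of $Y$ is at least $2y$, and $Y\le N$. Hence $Y\ge y$ with probability at least $y/N=2^{-O(k)}$. Assume that this occurs; then also $Y\ge1$.

Consider a root outside the pendant clusters, and
$$r=\max\{1,\lfloor y^{1/(4\kappa)}\rfloor\}\ge2^{-67}N^{1/(240k)}.$$
The $Y$ clusters are admissible. For a given colour $j$, each of them is entirely coloured $j$ with probability at least $r^{-4\kappa}$, independently of the others. As $Yr^{-4\kappa}\ge1$, the set $R_j$ is empty with probability at most $1/e$. By Markov's inequality, with probability at least $1-2/e>1/4$, at least $r/2$ of the sets $R_j$ are nonempty. The partition then has at least $1+\lceil r/2\rceil$ clusters.

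One run thus succeeds with probability $2^{-O(k)}$, and $2^{O(k)}$ runs succeed with probability at least $3/4$. Stopping after four times the bound on the expected time loses at most a further $1/4$. ∎

**Corollary 1** *A randomized polynomial algorithm has ratio $O(N/\log N)$ on all contiguity graphs. Under randomized ETH, none has ratio $o(N/\log N)$.*

Proof: Apply Theorem 3 for every $M\ge\max\{2,N/\ln N\}$ and keep the best partition. This takes polynomial time. If $m<\max\{2,N/\ln N\}$, any feasible partition has the required ratio. Otherwise consider $M=m=N/k$. Since $N^{1/(240k)}\ge(\ln N)/(240k)$, the ratio is at most $240N/(c_0\ln N)$. The second assertion is Theorem 1. ∎

By Remark 1, with $M=2$, the factor $2^{O(k)}$ in Theorem 3 cannot be replaced by $2^{o(k)}$ under randomized ETH.

## 7 Another algorithm for sparse graphs

When $H$ has few edges, pendant clusters can be listed, and many more clusters can be found. Put $E=|E(H)|$ and $K=240E/M$. The *volume* of a set is the sum of the degrees of its vertices in $H$. A set $X$ of volume at most $K$ has $|X^+|\le2K$, so Proposition 2 applies.

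**Algorithm PEEL**

Start with $R=V$. While there is a closed connected set $X\subsetneq R$ of volume at most $K$ such that $R\setminus X$ is connected, make $X$ a cluster and remove it from $R$. Finally make $R$ a cluster.

**Theorem 4** *Given $M$ with $2\le M\le m$, a deterministic algorithm finds a feasible partition with $\Omega(M^2/E)$ clusters in time $2^{O(E/M)}N^{O(1)}$.*

Proof: Run LINKS and PEEL. Since $N\le2E$, Proposition 4 settles case (b).

In case (a), at least $M/120$ pendant clusters have volume at most $K$. Let $\mathcal A$ be their family. As PEEL proceeds, we drop members of $\mathcal A$ so as to maintain the following invariant: the members lie in $R$, and the *core* $R\setminus\bigcup\mathcal A$ is connected and adjacent to each member. Every member is then a possible choice for $X$, so $\mathcal A$ is empty when PEEL stops.

Suppose $X$ is chosen. First drop the at most $2K$ members which meet $X^+$. The enlarged core is connected and contains $X$. Removing $X$ from it leaves at most $K$ components, since each is adjacent to $X$. Every remaining member is still adjacent to the core, which is nonempty because $R\setminus X$ is.

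If the core is disconnected, label each of its vertices by its component, and label all vertices of each member by one component adjacent to that member. As $R\setminus X$ is connected, some edge has endpoints with different labels. Dropping the at most two members containing these endpoints reduces the number of components. Repeating this restores the invariant after at most $2K$ further drops.

Each iteration thus drops at most $4K$ members. So there are at least $M/(480K)=\Omega(M^2/E)$ iterations. ∎

If $E=O(N)$, taking $M=m$ gives ratio $O(N/m)$ in time $2^{O(N/m)}N^{O(1)}$. Proposition 1 shows that the exponent of $N/m$ in this ratio is best possible for sparse graphs, unless $NP\subseteq BPP$. Planar graphs have $E\le3N$, and Theorems 1 and 4 give the following threshold.

**Corollary 2** *For each fixed $a>0$, a deterministic polynomial algorithm finds $\Omega(N/\log^2N)$ clusters in every planar instance with $m\ge aN/\log N$. Under ETH, if $1\le f(N)=o(N/\log N)$, no such algorithm finds even two clusters in every planar instance with $m>f(N)$.*

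## 8 Conclusions

Under randomized ETH, the number of connected clusters with a given split can be approximated in randomized polynomial time within a factor of order $N/\log N$, and no better. Up to a constant factor, the worst case is already reached by grey levels on an image with four rows. What governs the difficulty is the average size of the clusters: a nontrivial partition can be found efficiently when this size is $O(\log N)$, and in general not beyond.

The constants in our algorithms are large. The algorithms are meant to locate the limit for polynomial heuristics, and we make no claim about their practical performance. Two questions remain open. One is whether the ratio $O(N/\log N)$ can be reached deterministically on dense graphs. The other is whether, on such graphs, the number $N^{\Omega(1/k)}$ of clusters in Theorem 3 can be raised to the $\Omega(N/k^2)$ which Theorem 4 gives for sparse ones.
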